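# On Infimal Convolutions of Evenly Convex Functions

Claude

*Autonomous unpublished manuscript*

Evenly convex functions are not closed under infimal convolution. We show that, from dimension two on, closedness cannot be restored by admitting the convolutions of any fixed number of them. For every finite graph we construct a semialgebraic convex function on $\mathbb R^2$ whose shortest representation as an infimal convolution of proper evenly convex functions has as many terms as the chromatic number of the graph. The same holds for Minkowski sums of bounded evenly convex sets in $\mathbb R^3$. Both dimensions are optimal: one term suffices for functions on $\mathbb R$, and two for bounded sets in $\mathbb R^2$. By contrast, in every dimension, a proper infimal convolution of finitely many proper lower semicontinuous convex functions is the convolution of two such functions.

*Keywords:* Evenly convex function, infimal convolution, Minkowski sum, chromatic number

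*2020 Mathematics Subject Classification:* 26B25, 52A20, 52A41

## Introduction

Fenchel [3] called a set *evenly convex* if it is an intersection of open halfspaces. Rodríguez and Vicente-Pérez [10] introduced the functions whose epigraphs have this property. They proved that positive multiples, suprema and sums of proper evenly convex functions are evenly convex.

Infimal convolution, which enters the duality theory of these functions [2], cannot be added to this list. It is known that linear images and Minkowski sums of evenly convex sets need not be evenly convex (see [5, 6, 7] and the monograph [1]). One may still hope for the next best result: that there is a number $k$, depending only on the dimension, such that every finite convolution of evenly convex functions can be rewritten with $k$ evenly convex terms. For proper convolutions of lower semicontinuous convex functions the analogous statement holds with $k=2$ (Proposition 2.1). The known examples exclude $k=1$, and we know of no earlier result excluding $k=2$.

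We show that no $k$ works for functions on $\mathbb R^2$, or for bounded sets in $\mathbb R^3$. Our main result, Theorem 3.4, computes the least number of terms exactly for a family of examples, as the value of a finite covering problem. The lower bound holds even if the terms are only required to be convex and evenly quasiconvex. As a consequence, the least number of terms can be the chromatic number of any prescribed graph, and deciding whether two terms suffice is NP-hard.

The difficulty is that the terms of a shorter representation need not be related to the original ones. We control them by a rigidity lemma in the spirit of the classical indecomposability of pyramids (see [12] and [11, Section 3.2]).

Section 1 fixes the notation and describes the faces of a sum of evenly convex sets. Section 2 treats the cases in which two terms are enough, and characterizes the bounded planar sums. Section 3 contains the construction and its consequences.

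## 1. Preliminaries: Sums of evenly convex sets

We write $\operatorname{cl}$, $\operatorname{int}$, $\operatorname{rint}$, $\operatorname{conv}$ and $\operatorname{eco}$ for the closure, interior, relative interior, convex hull and evenly convex hull. The indicator and support functions of $X$ are $\delta_X$ and $h_X$, the conjugate of $f$ is $f^*$, and $t_+=\max\{t,0\}$. We abbreviate lower semicontinuous to lsc. The infimal convolution of proper functions is

$$(f_1\Box\cdots\Box f_k)(x)=\inf\{f_1(x_1)+\dots+f_k(x_k)\mid x_1+\dots+x_k=x\}.$$

Its domain is $\sum\operatorname{dom}f_l$ and its conjugate is $\sum f_l^*$.

For a proper convex function $f$, let $r(f)$ be the least number of proper evenly convex functions whose infimal convolution is $f$. For a non-empty convex set $C$, let $r(C)$ be the least number of evenly convex sets whose sum is $C$. The value is $\infty$ if there is no such representation.

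We shall use the following known facts. The first two are from [3, 5, 6], and the last two are [10, Theorem 2.9 and Proposition 2.3].

**Proposition 1.1.**

(i) *Removing any family of exposed faces from a closed convex set leaves an evenly convex set. For $C$ convex, $\operatorname{eco}C$ is obtained from $\operatorname{cl}C$ by removing the exposed faces that miss $C$.*

(ii) *If $E$ is evenly convex, $x\in\operatorname{cl}E$ and $y\in E$, then $]x,y]\subset E$.*

(iii) *A proper function $f$ is evenly convex if and only if it is convex and lsc at every point of $\operatorname{eco}(\operatorname{dom}f)$.*

(iv) *An evenly convex function is evenly quasiconvex, that is, its sublevel sets are evenly convex.*

Given a non-empty compact convex set $K$, let $K(u)$ be the set of maximizers of $\langle u,\cdot\rangle$ on $K$. For a finite sequence $\xi=(u_1,\dots,u_s)$ of non-zero vectors, put $K(\xi)=K(u_1)(u_2)\cdots(u_s)$. The empty sequence gives $K$. Every point of $K$ lies in the relative interior of some $K(\xi)$.

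If $K=\sum K_l$, then $K(\xi)=\sum K_l(\xi)$. Moreover, whenever $\sum x_l\in K(\xi)$ with $x_l\in K_l$, we have $x_l\in K_l(\xi)$ for all $l$.

In the plane it suffices to consider $K$, the faces $K(u)$, and their endpoints $K(u,w)$ with $w\perp u$. We identify a singleton with its element.

**Lemma 1.2.** *Let $E_1,\dots,E_k$ be non-empty bounded evenly convex sets with closures $K_l$. Put $C=\sum E_l$ and $K=\sum K_l$. If $K_l(\xi)$ meets $E_l$ for every $l$, then $\operatorname{rint}K(\xi)\subset C$. Otherwise $K(\xi)\cap C=\emptyset$.*

*Proof.* In the first case, Proposition 1.1(ii) gives $\operatorname{rint}K_l(\xi)\subset E_l$, and the relative interior of a sum is the sum of the relative interiors. The second case follows from the preceding remark on decompositions. □

**Lemma 1.3.** *Let $E\subset\mathbb R^2$ be a bounded evenly convex set with closure $K$, and let $u\perp w$ be non-zero vectors. Assume that $K(u)$ meets $E$ and that $p=K(u,w)\notin E$. Then $K(u)$ is a non-degenerate segment and, for all small $\varepsilon>0$, the face $K(u+\varepsilon w)$ contains $p$ and misses $E$.*

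*Proof.* Take $y_0\in K(u)\cap E$. Then $p-y_0$ is a positive multiple of $w$. Choose $v$ with $\langle v,y-p\rangle<0$ for all $y\in E$, so that $\langle v,w\rangle>0$.

For $t>0$ we have $\langle u+tv,y-p\rangle<0$ on $E$, so $K(u+tv)$ contains $p$ and misses $E$. For each small $\varepsilon>0$, the vector $u+\varepsilon w$ is a positive multiple of some such $u+tv$. □

The number of terms is bounded in terms of the number of points at which even convexity fails. Corollary 3.7 will show that this bound is sharp.

**Proposition 1.4.** *Let $C\subset\mathbb R^n$ be a bounded convex set with $r(C)<\infty$. If $(\operatorname{eco}C)\setminus C$ consists of $d$ points, then $r(C)\le d+1$.*

*Proof.* Write $C=\sum E_l$, with the notation of Lemma 1.2. Each of the $d$ points lies in some $\operatorname{rint}K(\xi)$, and we can select an index $l$ with $K_l(\xi)\cap E_l=\emptyset$. Keep the selected terms and replace the sum $E'$ of the others by $\operatorname{eco}E'$, which has the same closure.

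The new sum contains $C$. It is contained in $\operatorname{eco}C$, because $x+\operatorname{eco}E'=\operatorname{eco}(x+E')$ for every $x$. By Lemma 1.2 it misses the $d$ points, so it equals $C$. □

## 2. Cases in which two terms are enough

We begin with lsc functions. The next statement follows from standard closedness criteria and is included for comparison.

**Proposition 2.1.** *Let $f_1,\dots,f_m$ be proper lsc convex functions on $\mathbb R^n$. If $f=f_1\Box\cdots\Box f_m$ is proper, then it is the infimal convolution of two proper lsc convex functions.*

*Proof.* Put $T=\sum\operatorname{epi}f_i$, so that $f(x)=\inf\{t\mid(x,t)\in T\}$. If $T$ is closed, then $f$ is lsc and $f=f\Box\delta_{\{0\}}$.

Otherwise, by [8, Corollary 9.1.1], there are recession directions of the sets $\operatorname{epi}f_i$, not all zero, whose sum is zero. If $z=(v,\alpha)$ is a non-zero one, then $T+\mathbb Rz=T$, and $v\ne0$ because $f$ is proper. Hence $T=T_0+\mathbb Rz$, where $T_0=T\cap(v^\perp\times\mathbb R)$.

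The convex set $T_0$ is an increasing union of non-empty compact sets $Y_i$. Define

$$\Phi_0(y)=\inf\Big\{i\big(1+\max_{Y_i}\|\cdot\|\big)\ \Big|\ y\in Y_i\Big\}.$$

This function is proper, lsc and superlinear at infinity. Its convex hull $\Phi$ inherits these properties [9, Corollary 3.47], and $\operatorname{dom}\Phi=T_0$. Consider the convex set

$$T'=\{y+sz+(0,t)\mid\Phi(y)\le s,\ t\ge0\}\subset T.$$

It is closed: along a convergent sequence of its points, $s$ converges, so $y$ and $t$ remain bounded. Thus $T'$ is the epigraph of a proper lsc convex function $g$. Since $T'+\mathbb Rz=T$, we get $f=g\Box e$, where $e(sv)=\alpha s$ and $e=+\infty$ off $\mathbb Rv$. □

**Proposition 2.2.** *The infimal convolution $f$ of proper evenly convex functions $f_1,\dots,f_k$ on $\mathbb R$ is evenly convex.*

*Proof.* Suppose that $\operatorname{dom}f$ has a largest point $b$. Then $b=\sum b_l$ with $b_l=\max\operatorname{dom}f_l$, and $f(b)=\sum f_l(b_l)$ is finite. Every decomposition $x=\sum x_l$ with $x_l\in\operatorname{dom}f_l$ satisfies $0\le b_l-x_l\le b-x$. Each $f_l$ is lsc at $b_l$, so $f$ is lsc at $b$. The same holds at a smallest point.

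Since intervals are evenly convex, Proposition 1.1(iii) settles the case of a proper $f$. If $f$ is improper, it equals $-\infty$ on $\operatorname{rint}(\operatorname{dom}f)$. By the first paragraph, $\operatorname{dom}f$ is then open, and so is $\operatorname{epi}f=\operatorname{dom}f\times\mathbb R$. □

For planar sets, one term is not enough.

**Example 2.3.** Let $C$ be the sum of $[0,1]^2\setminus\{(1,1)\}$ and the closed unit disc. Then $(2,1)\notin C$, while the only supporting line of $\operatorname{cl}C$ at this point contains $(2,0)\in C$. Hence $r(C)=2$.

**Theorem 2.4.** *For a non-empty bounded convex set $C\subset\mathbb R^2$ with closure $K$, the following are equivalent:*

(i) *$r(C)<\infty$;*

(ii) *every point of $X=(\operatorname{eco}C)\setminus C$ is an extreme point of $K$ and an endpoint of a non-degenerate boundary arc of $K$ that misses $C$;*

(iii) *$r(C)\le2$.*

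*Proof.* We may assume that $X\neq\emptyset$, so that $K$ has interior points. Identify an angle $\theta$ with $u(\theta)=(\cos\theta,\sin\theta)$, and put

$$K^\pm(\theta)=K(u(\theta),\pm u'(\theta)),\qquad U=\{\theta\mid K(\theta)\cap C=\emptyset\}.$$

The implication (iii)⇒(i) is trivial.

(i)⇒(ii). Let $C=\sum E_l$, $K_l=\operatorname{cl}E_l$ and $x\in X$. By Lemma 1.2, the face of $K$ having $x$ in its relative interior misses $C$. This face is not exposed, because $x\in\operatorname{eco}C$. So $x$ is a non-exposed endpoint, say $K^+(\theta)$, of an edge $K(\theta)$ that meets $C$.

By Lemma 1.2, there is an $l$ such that $K_l(\theta)$ meets $E_l$ and $K_l^+(\theta)\notin E_l$. Lemmas 1.3 and 1.2 then give $]\theta,\theta+\varepsilon[\,\subset U$ for some $\varepsilon>0$. Since $\theta$ is the only normal at $x$, the faces exposed by these angles, together with $x$, contain the required arc.

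(ii)⇒(iii). We use the length measure $S_K$ on the circle, which assigns to a Borel set of normals the length of the corresponding part of the boundary. It is additive under Minkowski addition. By Minkowski's theorem, a finite measure with barycenter $0$, not concentrated on two antipodal points, is the length measure of a planar convex body, unique up to translation [11, Chapter 8].

Each $x\in X$ is extreme and not exposed. So it is an endpoint of an edge $K(\theta_x)$ with $\theta_x\notin U$, and $X$ is countable. The relative interior of this edge lies in $\operatorname{eco}C$ and contains no extreme point, so it lies in $C$. The arc in (ii) therefore leaves $x$ on the other side.

Consequently, $\theta_x$ is an endpoint of a component of $\operatorname{int}U$ lying on that side. Let $V_x$ be the open half of this component that starts there. The arcs $V_x$ are pairwise disjoint, and $S_K(V_x)>0$ because $x$ is not exposed.

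Choose open arcs $W_x\subset V_x$ with endpoint $\theta_x$ such that $S_K(W_x)<S_K(V_x)$ and $\sum_xS_K(W_x)<\eta$. Let $\mu$ be the restriction of $S_K$ to the complement of $\bigcup W_x$. If $\eta$ is small, then $M=\int uu^{\top}d\mu$ is positive definite and $a=-M^{-1}\int u\,d\mu$ has norm at most $1/2$. The measure

$$\nu=\tfrac14(1+\langle a,u\rangle)\,\mu$$

has barycenter $0$ and satisfies $\frac18\mu\le\nu\le\frac38\mu$. Hence $K=B+B'$ with $S_B=\nu$ and $S_{B'}=S_K-\nu$. Moreover, $\frac12K$ is a summand of $B'$.

An inclusion $K(\xi)\subset K(\theta)$ passes to summands, because $h_K(u)-\min_{K(\xi)}\langle u,\cdot\rangle$ is non-negative and additive in $K$. Therefore

$$K(\xi)\subset K(\theta)\iff B'(\xi)\subset B'(\theta).\tag{1}$$

For $x=K^\pm(\theta_x)\in X$, put $b_x=B^\pm(\theta_x)$ with the same sign. The face $B(\theta_x)$ is an edge, since $\nu(\{\theta_x\})>0$. The point $b_x$ is exposed, since $\nu(W_x)=0$. All its normals lie in $\{\theta_x\}\cup V_x$, since $\nu(V_x)>0$. The sets

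$$E=B\setminus\{b_x\mid x\in X\},\qquad E'=B'\setminus\bigcup_{\theta\in U}B'(\theta)$$

are evenly convex.

Let $y\in\operatorname{rint}K(\xi)$. By (1), $B'(\xi)$ misses $E'$ if and only if $y\notin\operatorname{eco}C$. On the other hand, $B(\xi)$ misses $E$ if and only if it equals some $b_x$. In that case, either the first direction of $\xi$ lies in $V_x$ and $y\notin\operatorname{eco}C$, or it is $\theta_x$ and $y=x$. Every $x\in X$ arises in this way. Lemma 1.2 now gives $E+E'=(\operatorname{eco}C)\setminus X=C$. □

## 3. Convolutions requiring many terms

We first exhibit convex functions whose sum has no convex summands other than the obvious ones.

**Lemma 3.1.** *Let $A_1,\dots,A_m\subset\mathbb R^2$ be compact convex sets with $0\in\operatorname{int}A_1$ and $A_i\subset\operatorname{int}A_{i+1}$. Put $\psi_i=(h_{A_i}-1)_+$ and $\psi=\sum\psi_i$. If $g_1,\dots,g_k$ are finite convex functions with sum $\psi$, then*

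$$g_l=\langle b_l,\cdot\rangle+\beta_l+\sum_{i=1}^m\lambda_i^l\psi_i,\tag{2}$$

*where $\lambda^l\in\mathbb R^m_+$, $\sum_l\lambda^l=\mathbf 1:=(1,\dots,1)$ and $\sum_lb_l=0$.*

*Proof.* Fix $g=g_l$. Since $g$ and $\psi-g$ are convex, $g$ is affine on every convex set on which $\psi$ is affine. After subtracting an affine function, we may assume that $g=0$ on the neighbourhood $\{h_{A_m}\le1\}$ of the origin.

For $v\ne0$, the function $t\mapsto\psi(tv)$, $t\geq 0$, is piecewise affine, with the distinct breakpoints $1/h_{A_i}(v)$. Hence

$$g(tv)=\sum_i\lambda_i(v)\,(t\,h_{A_i}(v)-1)_+\qquad(t\ge0),$$

where $\lambda_i(v)\ge0$ depends only on the direction of $v$. We must show that these coefficients are constant.

Fix $s\in\{1,\dots,m\}$ and put

$$c(v)=\sum_{i\ge s}\lambda_i(v),\qquad\Omega=\{v\mid h_{A_{s-1}}(v)<1<h_{A_s}(v)\},$$

where the first inequality is omitted if $s=1$. The set $\Omega$ is open and connected, and it meets every ray from the origin. So it suffices to prove that $c$ is locally constant on $\Omega$.

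Take an open disc $O$ and $\eta\in\,]0,1[$ such that $tO\subset\Omega$ whenever $|t-1|\le\eta$. Let $v,w\in O$, $x\in\partial g(v)$ and $y\in\partial g(w)$, and let $\ell_v,\ell_w$ be the corresponding supporting affine functions. Since $g$ is affine on the segment with endpoints $(1\pm\eta)v$, it agrees there with $\ell_v$. In particular $\ell_v(0)=-c(v)$, and likewise $\ell_w(0)=-c(w)$.

The affine function $e=\ell_v-\ell_w$ thus satisfies $e(w)\le0\le e(v)$ and

$$0\le e((1\pm\eta)v)=(1\pm\eta)e(v)\mp\eta\,e(0).$$

It follows that

$$\eta\,|c(v)-c(w)|\le2e(v)\le2(e(v)-e(w))=2\langle x-y,v-w\rangle.\tag{3}$$

Divide $[v,w]$ into $N$ equal parts, choose a subgradient at each interior division point, and add the inequalities (3) for consecutive points. The right-hand sides telescope, and we obtain

$$\eta\,|c(v)-c(w)|\le\frac2N\langle x-y,v-w\rangle.$$

Letting $N\to\infty$ gives $c(v)=c(w)$, which proves (2).

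Finally, add the equations (2). Comparing the two sides near the origin gives $\sum b_l=0$, and comparing the jumps of slope along a ray gives $\sum\lambda^l=\mathbf 1$. □

We now describe the covering problem and the associated examples. A *system* $\mathcal S$ consists of pairs $(P_j,Q_j)$, $j=1,\dots,d$, of disjoint subsets of $\{1,\dots,m\}$, where $d\geq1$ and $P_j\ne\emptyset$. A set $J\subset\{1,\dots,m\}$ *serves* the index $j$ if

$$J\cap P_j\ne\emptyset\quad\text{and}\quad J\cap Q_j=\emptyset.$$

Let $\kappa(\mathcal S)$ be the least number of subsets that cover $\{1,\dots,m\}$ and, between them, serve every $j$. The singletons show that $\kappa(\mathcal S)\le m$.

For an integer $t$, consider the segment and the parabolic segment

$$I_t=\operatorname{conv}\{(0,0),(1,-t)\},\qquad L_t=\operatorname{conv}\{(s,-ts-s^2/2)\mid0\le s\le1\}.$$

With $R=11d^2$, define

$$A_i=[-iR,iR]^2+\sum_{j:\,i\in P_j}I_{3j}+\sum_{j:\,i\in Q_j}L_{3j}+\sum_{j=1}^dL_{3j+1}.$$

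Apart from the square there are at most $2d$ terms. Each contains $0$ and lies in $[-3d-2,3d+2]^2$. Hence the sets $A_i$ satisfy the assumptions of Lemma 3.1.

For $\lambda\in\mathbb R^m_+$, put $|\lambda|=\sum\lambda_i$, $\lambda(P)=\sum_{i\in P}\lambda_i$, and

$$A_\lambda=\sum\lambda_iA_i,\qquad\varphi_\lambda=\Big(\sum\lambda_i\psi_i\Big)^*.$$

The function $\psi_i^*$ is the gauge of $A_i$ on $A_i$, and $+\infty$ elsewhere. The conjugate of a sum of finite convex functions is the infimal convolution of their conjugates, with the infimum attained [8, Theorem 16.4]. So $\varphi_\lambda$ is an lsc convex function with domain $A_\lambda$, on which it takes values in $[0,|\lambda|]$. Also, $\varphi_\lambda\Box\varphi_\mu=\varphi_{\lambda+\mu}$, with the infimum attained.

The relevant part of the boundary of $A_\lambda$ is described by $H_\lambda(\tau)=h_{A_\lambda}(u_\tau)$, where $u_\tau=(\tau,1)$. For $\tau>0$, and up to an affine function, $H_\lambda(\tau)$ equals

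$$\sum_{j=1}^d\Big[\lambda(P_j)(\tau-3j)_++\lambda(Q_j)\,q(\tau-3j)+|\lambda|\,q(\tau-3j-1)\Big].\tag{4}$$

Here $q(t)=\max_{0\le s\le1}(st-s^2/2)$ is differentiable, strictly convex on $[0,1]$, and affine on each side of this interval.

The face $A_\lambda(u_\tau)$ is an edge exactly when $H_\lambda$ is not differentiable at $\tau$. Two faces $A_\lambda(u_\tau)$ and $A_\lambda(u_{\tau'})$ meet exactly when $H_\lambda$ is affine between $\tau$ and $\tau'$. We denote the right endpoint of $A_\lambda(u_\tau)$ by

$$p_\lambda(\tau)=A_\lambda\big(u_\tau,(1,-\tau)\big).$$

Say that $\lambda$ serves $j$ if its support does. In this case, (4) shows that $A_\lambda(u_{3j})$ is an edge and that the normal cone at $p_\lambda(3j)$ is generated by $u_{3j}$ and $u_{3j+1}$. Moreover,

$$A_\lambda(u_\tau)=p_\lambda(3j)\qquad\text{for }3j<\tau\le3j+1.\tag{5}$$

For $\lambda\ne0$, define

$$D_\lambda=A_\lambda\setminus\{p_\lambda(3j)\mid\lambda\text{ serves }j\},\qquad f_\lambda=\varphi_\lambda+\delta_{D_\lambda},$$

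$$C_\lambda=\{(x,t)\mid\varphi_\lambda(x)\le t<2|\lambda|\}\cup\big(D_\lambda\times\{2|\lambda|\}\big).$$

Both $D_\lambda$ and $C_\lambda$ are compact convex sets with finitely many exposed points removed. Indeed, if $v$ exposes $p$ in $A_\lambda$, then $(v,1)$ exposes $(p,2|\lambda|)$ in $\operatorname{cl}C_\lambda$. So these sets are evenly convex, and $f_\lambda$ is evenly convex by Proposition 1.1(iii).

Finally, write $A=A_{\mathbf 1}$, $\varphi=\varphi_{\mathbf 1}$ and $p=p_{\mathbf 1}$. Our examples are given by

$$D=A\setminus\bigcup_{j=1}^d\{p(\tau)\mid3j\le\tau\le3j+1\},\qquad f_{\mathcal S}=\varphi+\delta_D,$$

$$C_{\mathcal S}=\{(x,t)\mid\varphi(x)\le t<2m\}\cup\big(D\times\{2m\}\big).$$

They are semialgebraic, $C_{\mathcal S}$ is bounded, and $f_{\mathcal S}$ is bounded on its domain. Their convexity follows from the next lemma, applied to the unit vectors of $\mathbb R^m$.

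**Lemma 3.2.** *Let $\lambda^1,\dots,\lambda^k\in\mathbb R^m_+\setminus\{0\}$ have sum $\mathbf 1$, and suppose that every $j$ is served by one of them. Then*

$$D=\sum_lD_{\lambda^l},\qquad f_{\mathcal S}=f_{\lambda^1}\Box\cdots\Box f_{\lambda^k},\qquad C_{\mathcal S}=\sum_lC_{\lambda^l}.$$

*Proof.* By Lemma 1.2, a point of $\operatorname{rint}A(\xi)$ lies outside $\sum D_{\lambda^l}$ if and only if $A_{\lambda^l}(\xi)=p_{\lambda^l}(3j)$ for some $l$ and $j$ such that $\lambda^l$ serves $j$. By (5) and the description of the normal cone, this happens in exactly two cases:

- the first direction of $\xi$ is that of $u_\tau$, with $3j<\tau\le3j+1$;
- it is that of $u_{3j}$, and $\xi$ selects the right endpoint.

Since $H_{\mathbf 1}$ is differentiable on $]3j,3j+1]$, the corresponding faces of $A$ are the points $p(\tau)$ with $3j\le\tau\le3j+1$. This proves the first identity.

Let $x\in A$, and choose $x_l\in A_{\lambda^l}$ with $x=\sum x_l$ and $\varphi(x)=\sum\varphi_{\lambda^l}(x_l)$. If $x\in D$, we can also write $x=\sum y_l$ with $y_l\in D_{\lambda^l}$. For $0<\varepsilon<1$, the points $(1-\varepsilon)x_l+\varepsilon y_l$ belong to $D_{\lambda^l}$ by Proposition 1.1(ii). Hence

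$$\varphi(x)\le(f_{\lambda^1}\Box\cdots\Box f_{\lambda^k})(x)\le(1-\varepsilon)\varphi(x)+\varepsilon m.$$

Letting $\varepsilon\to0$ proves the second identity, whose two sides are $+\infty$ off $D$.

For any $x\in A$, the non-empty intervals $[\varphi_{\lambda^l}(x_l),2|\lambda^l|[$ have sum $[\varphi(x),2m[$. Since also $\sum C_{\lambda^l}\subset\operatorname{epi}\varphi$, the sets $\sum C_{\lambda^l}$ and $C_{\mathcal S}$ agree below height $2m$. They agree at height $2m$ by the first identity. □

The next lemma is a converse for decompositions whose closures are already known.

**Lemma 3.3.** *Let $\lambda^1,\dots,\lambda^k\in\mathbb R^m_+$ have sum $\mathbf 1$, and let $Z_l$ be evenly convex sets with $\operatorname{cl}Z_l=A_{\lambda^l}$. If $\sum Z_l$ is contained in $D$ and meets every edge $A(u_{3j})$, then $k\ge\kappa(\mathcal S)$.*

*Proof.* The supports of the $\lambda^l$ cover $\{1,\dots,m\}$. Fix $j$. By Lemma 1.2, $A_{\lambda^l}(u_{3j})$ meets $Z_l$ for every $l$. Since $p(3j)\notin D$, there is an $l$ with $p_{\lambda^l}(3j)\notin Z_l$.

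Apply Lemma 1.3 to $Z_l$, with $u=u_{3j}$ and $w=(1,-3j)$. First, $A_{\lambda^l}(u_{3j})$ is an edge, so $\lambda^l(P_j)>0$ by (4). Second, $p_{\lambda^l}(3j)\in A_{\lambda^l}(u_\tau)$ for some $\tau>3j$. Thus $H_{\lambda^l}$ is affine on $[3j,\tau]$, and (4) gives $\lambda^l(Q_j)=0$. Hence $\lambda^l$ serves $j$. □

**Theorem 3.4.** *For every system $\mathcal S$,*

$$r(f_{\mathcal S})=r(C_{\mathcal S})=\kappa(\mathcal S).$$

*Moreover, $f_{\mathcal S}$ is not the infimal convolution of fewer than $\kappa(\mathcal S)$ proper functions that are convex and evenly quasiconvex.*

*Proof.* Let $J_1,\dots,J_\kappa$ be an optimal family, whose members are necessarily non-empty. Let $N_i$ be the number of members containing $i$. Put $\lambda^l_i=1/N_i$ for $i\in J_l$, and $\lambda_i^l=0$ otherwise. Lemma 3.2 gives both upper bounds.

For the lower bounds, observe that each $A(u_{3j})$ is an edge, because $P_j\neq\emptyset$. Its midpoint $y_j$ lies in $D$, since only extreme points were removed from $A$.

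Suppose that $f_{\mathcal S}=g_1\Box\cdots\Box g_k$, where the $g_l$ are proper, convex and evenly quasiconvex. By Proposition 1.1(iv), this includes the evenly convex case. The lsc hull of $f_{\mathcal S}$ is $\varphi$, so

$$\sum g_l^*=f_{\mathcal S}^*=\psi.$$

No $g_l^*$ takes the value $-\infty$, so all of them are finite and have the form (2). After translating the $g_l$ by vectors with sum zero, we may assume that $b_l=0$. The lsc hull of $g_l$ is then $\varphi_{\lambda^l}-\beta_l$. In particular, $\operatorname{dom}g_l\subset A_{\lambda^l}$, and $g_l$ is bounded on $\operatorname{rint}A_{\lambda^l}$, where it agrees with its lsc hull.

Write $y_j=\sum_ly_{jl}$ with $y_{jl}\in\operatorname{dom}g_l$. For $\rho$ large, the evenly convex set $Z_l=\{x\mid g_l(x)\le\rho\}$ contains $\operatorname{rint}A_{\lambda^l}$ and all the points $y_{jl}$. Moreover, $\sum Z_l\subset\operatorname{dom}f_{\mathcal S}=D$. Lemma 3.3 gives $k\ge\kappa(\mathcal S)$.

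Suppose now that $C_{\mathcal S}=E_1+\dots+E_k$ with evenly convex sets $E_l$. Their closures $K_l$ are compact, and

$$\sum_lh_{K_l}(v,-1)=\varphi^*(v)=\psi(v).$$

So the functions $v\mapsto h_{K_l}(v,-1)$ have the form (2), and we may again assume that $b_l=0$. Then

$$h_{K_l}(v,0)=\lim_{t\to\infty}\frac{h_{K_l}(tv,-1)}t=h_{A_{\lambda^l}}(v).$$

This means that $\pi(K_l)=A_{\lambda^l}$, where $\pi(x,t)=x$.

The top faces $T_l=K_l((0,0,1))$ have sum $A\times\{2m\}$. Thus the sets $\pi(T_l)\subset A_{\lambda^l}$ have sum $A$, and comparison of support functions gives $\pi(T_l)=A_{\lambda^l}$.

The sets $Z_l=\pi(T_l\cap E_l)$ are copies of plane sections of the $E_l$, so they are evenly convex. Their sum is $D$. In particular they are non-empty, and Proposition 1.1(ii) gives $\operatorname{cl}Z_l=A_{\lambda^l}$. Lemma 3.3 again gives $k\ge\kappa(\mathcal S)$. □

By Theorem 2.4, the domain of $f_{\mathcal S}$ is always a sum of two evenly convex sets. The lower bound therefore cannot be read from the domain alone.

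**Corollary 3.5.** *For every finite simple graph $G$ with at least one vertex, there are a proper semialgebraic convex function $f$ on $\mathbb R^2$ and a bounded semialgebraic convex set $C\subset\mathbb R^3$ such that $r(f)$ and $r(C)$ equal the chromatic number $\chi(G)$.*

*Proof.* Number the vertices $1,\dots,m$. For each vertex $j$, let $P_j=\{j\}$ and let $Q_j$ be the set of its neighbours. The colour classes of a proper colouring cover the vertices and serve every $j$.

Conversely, given a family that serves every $j$, colour each $j$ by a member serving it. That member contains $j$ and none of its neighbours, so adjacent vertices receive different colours. Hence $\kappa(\mathcal S)=\chi(G)$. □

**Corollary 3.6.** *The supremum of the finite values of $r$ is as follows.*

| | $n=1$ | $n=2$ | $n\ge3$ |
|---|---|---|---|
| Proper convex functions on $\mathbb R^n$ | $1$ | $\infty$ | $\infty$ |
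| Non-empty bounded convex sets in $\mathbb R^n$ | $1$ | $2$ | $\infty$ |

*Proof.* Intervals are evenly convex. The other finite entries follow from Proposition 2.2, Example 2.3 and Theorem 2.4. Complete graphs give the infinite entries in dimensions two and three, respectively.

Embedding in a larger space, with functions extended by $+\infty$, does not change $r$. Indeed, the terms of any representation, or their domains, lie in translates of the original subspace. □

**Corollary 3.7.** *For every $d\ge1$, there is a bounded convex set $C\subset\mathbb R^3$ such that $(\operatorname{eco}C)\setminus C$ has exactly $d$ points and $r(C)=d+1$.*

*Proof.* Take $m=d+1$, and let $P_j=\{j\}$ and $Q_j=\{1,\dots,m\}\setminus\{j\}$ for $j\le d$. Only $\{j\}$ serves $j$, and one more set is needed to cover $m$. So $r(C_{\mathcal S})=d+1$.

The removed points $(p(\tau),2m)$ with $3j<\tau\le3j+1$ are exposed in $\operatorname{cl}C_{\mathcal S}$. Hence $(\operatorname{eco}C_{\mathcal S})\setminus C_{\mathcal S}$ is contained in the set of the $d$ points $(p(3j),2m)$. By Proposition 1.4, it cannot have fewer than $d$ points. □

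The boundaries of the $A_i$ consist of segments and parabolic arcs with rational data, computable in polynomial time from $\mathcal S$. Together with the points to be deleted, these data specify the $m$ terms that Lemma 3.2 associates with the unit vectors. We take them as the input in the last result.

**Corollary 3.8.** *For each fixed $k\ge2$, it is NP-hard to decide whether $r(f_{\mathcal S})\le k$, and likewise whether $r(C_{\mathcal S})\le k$.*

*Proof.* For $k\ge3$, the proof of Corollary 3.5 reduces $k$-colourability, which is NP-complete [4], to this problem.

For $k=2$, we reduce from satisfiability [4]. Given a formula in conjunctive normal form with non-empty clauses, take as ground set its variables, their negations and one extra element $*$. Use the pair $(\{\ell\},\{\neg\ell\})$ for each literal $\ell$, and the pair $(c,\{*\})$ for each clause $c$, regarded as a set of literals.

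Given a satisfying assignment, let $J_1$ be the set of true literals and $J_2$ its complement. These two sets serve all the pairs.

Conversely, suppose that $J_1$ and $J_2$ cover the ground set and serve all the pairs, with $*\in J_2$. Then $J_1$ meets every clause. It cannot contain both $\ell$ and $\neg\ell$, because $J_2$ cannot serve both $(\{\ell\},\{\neg\ell\})$ and $(\{\neg\ell\},\{\ell\})$. So $J_1$ extends to a satisfying assignment. □
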